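# Implementing Knowledge-based Programs: Unique Solutions Are Finite-state under Hierarchical Perfect Recall

Claude

*Autonomous unpublished manuscript*

**Abstract.** If its agents have perfect recall, even a finite knowledge-based program with exactly one solution may need unbounded memory. We show that this cannot happen when the agents' observations are *hierarchical*, that is, linearly ordered by inclusion. For any number of such agents, synchronous or asynchronous, and for arbitrary CTLK guards, a finite program either has continuum many solutions or has only finite-state ones. The solution of a uniquely solvable hierarchical program can be computed, although unique solvability is itself undecidable. For hierarchical programs we also prove that the must/can fixed point of Knapp, Mühlberger, and Reus is effectively regular, so that constructiveness is decidable. Such a program is always constructive if its guards are non-temporal and each step is noticed by the agents whose knowledge it tests. For asynchronous programs, the finite-state guarantee, the decidability, and this criterion all fail as soon as two agents have incomparable observation sets.

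## 1 Introduction

A knowledge-based program [7,8] states what agents must know in order to act, and leaves open how they find it out. Knowledge is evaluated over the executions of the program, which in turn depend on the knowledge tests. The meaning of the program is therefore a solution of a non-monotone fixed-point equation. If there is exactly one solution, the designer has specified a definite protocol. It remains to implement that protocol, preferably by finite automata.

Consider, for example, a plant that takes arbitrarily many hidden steps and may develop a fault. A monitor $m$ observes the signals warn, alarm, and reset. An operator $o$ observes only alarm and reset. They run

$$
\begin{array}{rll}
\mathbf{do} & \mathsf K_m\,\mathrm{fault}\land\neg\mathsf K_m\mathsf K_o\,\mathrm{fault}\ \to\ \mathrm{alarm}\gets\neg\mathrm{alarm} & \\
[\,] & \mathsf K_o\,\mathrm{fault}\ \to\ \mathrm{reset}\gets\neg\mathrm{reset},\ \mathrm{fault}\gets\mathrm{false} & \mathbf{od}
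\end{array}
$$

To make the best use of their observations, the agents should have *perfect recall*: each remembers every change it has seen. They have no clock, so an agent has to take into account executions much longer than the actual one. The states of the system are now its infinitely many histories, and the solution cannot be computed round by round. Further guards may even refer to the future. Can such agents still be implemented with finite memory?

We show that they can whenever the solution is unique and the observation sets form a chain, as they do here. The reason for uniqueness is irrelevant: the program need not be synchronous, provide epistemic witnesses, or be constructive. The idea is that a solution with unbounded memory has to treat two interchangeable histories differently. Interchanging them then produces another solution.

**Related Work.** Fagin et al. [7,8] obtain unique solutions for non-temporal programs from synchrony or, more generally, from epistemic witnesses. De Haan et al. [6] assign a meaning to asynchronous programs by transfinite iteration. Knapp, Mühlberger, and Reus [9] introduce a monotone must/can interpretation, compute it for finite state spaces, and ask for criteria beyond synchrony under which its least fixed point is decided. We use their format of programs.

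Van der Meyden showed that synchronous non-temporal programs need not have finite-state implementations under perfect recall [12], and that they do for broadcast environments and for the clock semantics [13]. Van der Meyden and Vardi [15] solve synthesis from temporal-epistemic specifications for one synchronous agent. Hierarchical information makes purely temporal distributed synthesis decidable [3,18]. With knowledge, however, van der Meyden and Wilke [16] proved synthesis undecidable in synchronous hierarchical systems. Decidability returns if knowledge occurs only positively [16], or if the agents do not know the protocol being run [10,19]. Knowledge-based programs in general satisfy neither restriction. To our knowledge, our finite-state theorem is new even for synchronous hierarchical programs with temporal guards.

For tree languages defined in monadic second-order logic, Niwiński [17] showed that fewer than continuum many members force all members to be regular. Our main argument extends this to specifications that also constrain the *sets* of labels occurring in nested classes of indistinguishable nodes. For these, satisfiability is undecidable. The nested sets resemble van der Meyden's $k$-trees [14]. Our treatment of the must/can fixed point is closest to two works. Bozianu et al. [4] model check a future-time epistemic $\mu$-calculus over a fixed synchronous system, provided that fixed points mix only comparable agents. Badouel et al. [1] give sufficient conditions for the regularity of a greatest fixed point that keeps secrets from several partial observers.

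**Contributions.** We first add perfect recall to the programs of [9] (Sect. 2). We then prove the main result: a finite hierarchical program with fewer than continuum many solutions has only finite-state solutions, and a unique solution is computable (Sect. 3). Next we show that constructiveness of hierarchical programs is decidable, and give a syntactic criterion for it that needs neither synchrony nor witnesses (Sect. 4). Finally, we show that the hypotheses are needed (Sect. 5). A solvable hierarchical program may have no finite-state solution, unique solvability is undecidable, and the positive results hold for a family of observation sets only if it is a chain. All proofs are in the appendices.

## 2 Knowledge-based Programs with Perfect Recall

We turn a finite program into an epistemically guarded transition system in the sense of [9] by taking histories as states. We spell out what solutions and constructive interpretation mean for this system.

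### 2.1 Programs and Solutions

An *architecture* is a finite non-empty family $(O_a)_{a\in A}$ of finite sets of propositions, where $O_a$ is what agent $a$ observes. It is *hierarchical* if any two of these sets are comparable under inclusion. In that case we number the agents so that $O_1\supseteq\dots\supseteq O_n$.

A *program* $\Gamma=(S,L,S_0,\mathcal T)$ over an architecture consists of

- a finite non-empty set $S$ of states, with initial states $S_0\subseteq S$;
- a labelling $L:S\to\wp P$, where $P$ is finite and contains every $O_a$;
- a finite set $\mathcal T$ of guarded actions $\varphi\supset B$ with $B\subseteq S\times S$.

Propositions that no agent observes are *hidden*. Guards are CTLK formulæ

$$\varphi::=p\mid\mathrm{false}\mid\neg\varphi\mid\varphi\land\varphi\mid\mathsf K_a\varphi\mid\mathsf{EX}\varphi\mid\mathsf{EG}\varphi\mid\mathsf E[\varphi\,\mathsf U\,\varphi],$$

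with the usual duals, in particular $\mathsf M_a=\neg\mathsf K_a\neg$. A guard is *local to $a$* if it is a Boolean combination of formulæ $\mathsf K_a\psi$. A program is *plain* if each guard is true, or is such a combination for one agent with all $\psi$ propositional. All our counterexamples will be plain.

A *history* is a word $h=s_0\dots s_k\in S^+$. The *view* $\mathrm{view}_a(h)$ arises from $(L(s_0)\cap O_a)\dots(L(s_k)\cap O_a)$ by contracting each maximal block of equal letters to one letter. We write $h\sim_a h'$ if the views agree. This is asynchronous perfect recall. Synchronous perfect recall is the special case where all agents observe a proposition that every step toggles.

A *behaviour* is a set $H\subseteq S^+$ that is closed under non-empty prefixes and has $H\cap S=S_0$. For $h\in H$, the relation $H,h\models\varphi$ evaluates propositions in $\mathrm{last}(h)$. The modality $\mathsf K_a$ ranges over all $h'\in H$ with $h'\sim_a h$. Path quantifiers range over the infinite sequences $h,hs_1,hs_1s_2,\dots$ in $H$. A behaviour $H$ is a *solution* if, for all $h\in H$ and $s\in S$,

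$$hs\in H\iff\text{some }(\varphi\supset B)\in\mathcal T\text{ has }(\mathrm{last}(h),s)\in B\text{ and }H,h\models\varphi. \tag{1}$$

A solution is *finite-state* if it is a regular language.

### 2.2 Constructive Interpretation

We identify a *step* from $h$ to $hs$ with the word $hs$. For a set $T$ of steps, $R(T)$ is the set of histories reachable from $S_0$ by steps in $T$.

Let $Y=(T_\mu,T_\nu)$ be a pair of sets of steps. For $\varphi$ in negation normal form, $Y,h\models\varphi$ evaluates the existential modalities $\mathsf M_a$ and $\mathsf E$ over $R(T_\mu)$ and over paths along $T_\mu$, respectively. It evaluates $\mathsf K_a$ and $\mathsf A$ over $R(T_\nu)$ and over paths along $T_\nu$. The *constructive interpretation* $\Gamma^Y=(T'_\mu,T'_\nu)$ is given by

$$
\begin{aligned}
T'_\mu&=\{hs\mid h\in R(T_\mu),\ \text{some }\varphi\supset B\text{ has }(\mathrm{last}(h),s)\in B\text{ and }Y,h\models\mathrm{nnf}(\varphi)\},\\
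T'_\nu&=\{hs\mid h\in R(T_\nu),\ \text{some }\varphi\supset B\text{ has }(\mathrm{last}(h),s)\in B\text{ and }Y,h\not\models\mathrm{nnf}(\neg\varphi)\}.
\end{aligned}\tag{2}
$$

Order the pairs by inclusion in the first component and reverse inclusion in the second. Then $Y\mapsto\Gamma^Y$ is monotone and has a least fixed point $\mu\Gamma=(T_\mu,T_\nu)$. Exchanging the components commutes with interpretation, so $(T_\nu,T_\mu)$ is also a fixed point, and leastness gives $T_\mu\subseteq T_\nu$. Thus $\mu\Gamma$ is the least constructive fixed point of [9].

Its *bounds* are $H_\mu=R(T_\mu)$ and $H_\nu=R(T_\nu)$. By (2), $T_\mu=H_\mu\setminus S$ and $T_\nu=H_\nu\setminus S$. We call $\Gamma$ *constructive* if $\mu\Gamma$ is decided, that is, if $H_\mu=H_\nu$. A behaviour $H$ is a solution exactly when $(H\setminus S,H\setminus S)$ is a fixed point. Hence a constructive program has exactly one solution. The converse fails already for one blind agent [9].

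## 3 Finite-state Solutions

The views of a hierarchical architecture form a tower of trees, each projecting onto the next. We describe solutions as labellings of the lowest tree that are constrained at every level. If there are few solutions, such a labelling can be summarised by a table on the next tree. This removes one level of the tower, and we repeat the argument.

### 3.1 Labelled Trees and Their Images

A *labelling* is a map $\lambda:\Sigma^*\to\Lambda$, with $\Sigma$ and $\Lambda$ finite and non-empty. Its *subtree* at $u$ is $\lambda/u:w\mapsto\lambda(uw)$. It is *regular* if it has finitely many subtrees or, equivalently, is computed by a finite automaton with output. Monadic second-order logic (MSO) refers to the successor relations and the labels. We use two classical results.

**Fact 1** (Rabin; see [20]). *An MSO sentence can be effectively translated into a non-deterministic parity tree automaton accepting exactly its models. It is decidable whether there is a model, and if so, a regular model can be computed.*

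A *$\Sigma$-graph* is a possibly infinite rooted graph with vertex labels from a finite set, in which each vertex has exactly one $c$-successor for each $c\in\Sigma$. Its *unfolding* labels $u\in\Sigma^*$ with the label of the vertex to which $u$ leads from the root.

**Fact 2** (Courcelle and Walukiewicz [5]). *For each MSO sentence $\psi$ one can compute an MSO sentence that holds in a $\Sigma$-graph if, and only if, $\psi$ holds in its unfolding.*

A map $f:\Sigma\to\Delta$ induces a *contraction* $\pi:\Sigma^*\to\Delta^*$ by

$$\pi(\varepsilon)=\varepsilon,\qquad\pi(uc)=\pi(u)\odot c,\qquad v\odot c=\begin{cases}v&\text{if }v\text{ ends in }f(c),\\ v\,f(c)&\text{otherwise.}\end{cases}$$

Each map $v\mapsto v\odot c$ is first-order definable in $\Delta^*$, and

$$\pi(u)=\pi(u')\ \Longrightarrow\ \pi(uw)=\pi(u'w). \tag{3}$$

The *image* of $\lambda$ is the labelling $\pi\lambda:\Delta^*\to\wp\Lambda$ with $(\pi\lambda)(v)=\{\lambda(u)\mid\pi(u)=v\}$. The *width* of $\lambda$ is

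$$\sup_{v\in\Delta^*}\bigl|\{\lambda/u\mid\pi(u)=v\}\bigr|.$$

It measures how much memory $\lambda$ needs beyond the complete view $\pi(u)$.

### 3.2 Eliminating One Level

An automaton cannot check that a labelling has a prescribed image. But we can rearrange a labelling in ways that preserve both acceptance and the image, and large width allows many such rearrangements.

**Lemma 1.** *Let a parity tree automaton with $N$ states accept $\lambda$, and let $\mathcal C$ be the set of accepted labellings with image $\pi\lambda$.*

1. *If $\mathcal C=\{\lambda\}$, then $\lambda$ has width at most $N$.*
2. *If $|\mathcal C|<2^{\aleph_0}$, then $\lambda$ has finite width.*

A labelling of bounded width is described by a *table* that lists, for each $v$, the subtrees over $v$ and their successors. Each labelling must receive exactly one table, since otherwise the number of models could grow.

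**Lemma 2.** *From $N\ge1$ and an MSO sentence $\psi$ on labellings $\Sigma^*\to\Lambda$, one can compute a finite set $\Theta$, a map $e:\Theta\to\wp\Lambda$, and an MSO sentence $\chi$ on labellings $\Delta^*\to\Theta$ with the following property. There is a bijection $\lambda\mapsto\theta_\lambda$ from the models of $\psi$ of width at most $N$ onto the models of $\chi$ such that*

1. *$e\circ\theta_\lambda=\pi\lambda$;*
2. *if $\theta_\lambda$ is regular, then so is $\lambda$, and an automaton for $\lambda$ is computable from one for $\theta_\lambda$.*

### 3.3 Layered Specifications

Consider contractions $\pi_i:\Sigma_i^*\to\Sigma_{i+1}^*$ for $0\le i<n$. For $\lambda:\Sigma_0^*\to\Lambda$ put $\lambda^{[0]}=\lambda$ and $\lambda^{[i+1]}=\pi_i\lambda^{[i]}$. A *layered specification* is a tuple $(\psi_0,\dots,\psi_n)$ of MSO sentences. Its *models* are the $\lambda$ with $\lambda^{[i]}\models\psi_i$ for all $i$.

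**Proposition 1.**

1. *If a layered specification has fewer than $2^{\aleph_0}$ models, then all of them are regular.*
2. *There is an algorithm that terminates on every layered specification. It either returns an automaton for a model or correctly reports that the number of models is not one.*

For a program over $O_1\supseteq\dots\supseteq O_n$, take $\Sigma_0=S$ and $\Sigma_i=\wp O_i$. Let $\pi_0$ be induced by $s\mapsto L(s)\cap O_1$, and $\pi_i$ by $o\mapsto o\cap O_{i+1}$. Then $\mathrm{view}_i=\pi_{i-1}\circ\dots\circ\pi_0$ on histories.

Let $\Phi$ be the set of subformulæ of guards. For a behaviour $H$ define $\lambda_H:S^*\to\wp\Phi\cup\{\bot\}$ by $\lambda_H(h)=\{\varphi\in\Phi\mid H,h\models\varphi\}$ for $h\in H$, and $\lambda_H(h)=\bot$ otherwise.

**Lemma 3.** *From a hierarchical program one can compute a layered specification whose models are exactly the $\lambda_H$ for its solutions $H$.*

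The map $H\mapsto\lambda_H$ is injective, so Proposition 1 and Lemma 3 give the main result.

**Theorem 1.** *Let $\Gamma$ be a program over a hierarchical architecture.*

1. *If $\Gamma$ has fewer than $2^{\aleph_0}$ solutions, then every solution $H$ is finite-state, and even $\lambda_H$ is regular.*
2. *There is an algorithm that terminates on every such $\Gamma$. It either returns an automaton for $\lambda_H$, for some solution $H$, or correctly reports that $\Gamma$ is not uniquely solvable. In particular, it computes the solution of every uniquely solvable $\Gamma$.*

The implementation can be distributed over the agents. If a guard $\varphi$ is local to $a$, then its truth at $h\in H$ depends only on $\mathrm{view}_a(h)$. Moreover, $\mathrm{view}_a$ is a finite-state transduction and so effectively preserves regularity.

**Corollary 1.** *Let a hierarchical program have a unique solution $H$. For each guard $\varphi$ local to an agent $a$, one can compute a finite automaton that, for all $h\in H$, accepts $\mathrm{view}_a(h)$ if, and only if, $H,h\models\varphi$.*

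Any CTLK property $\varphi$ of the unique solution can be checked as well. It suffices to add the action $\varphi\supset\emptyset$, which does not change the solutions.

## 4 Decided Constructive Fixed Points

Theorem 1 does not tell us whether a given program is uniquely solvable, and we shall see that no algorithm can. Constructiveness implies unique solvability. We show that it is decidable for hierarchical programs, and then give a criterion that can be read off the program text.

### 4.1 Computing the Least Fixed Point

Iteration from the bottom element need not terminate on histories. We instead write $\mu\Gamma$ as the least solution of a system of equations, with one group of unknowns for each level of the hierarchy. Bekić's principle [2] lets us eliminate these groups in any order. We start with the histories and finish with the least informed agent.

**Theorem 2.** *For a program over a hierarchical architecture, the bounds $H_\mu$ and $H_\nu$ are regular, and automata for them can be computed. Hence it is decidable whether such a program is constructive.*

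*Remark.* For Theorems 1 and 2, only the *recalled* observations need to be hierarchical. Suppose that agent $a$ recalls $O_a$ and also sees, but does not remember, the current values of an arbitrary set $O'_a$ of propositions. Its knowledge of $\varphi$ is expressed by $\bigvee_c\bigl(c\land\mathsf K_a(c\to\varphi)\bigr)$, where $c$ ranges over the complete conjunctions of literals over $O'_a$. This holds both classically and constructively. Thus memoryless agents, with $O_a=\emptyset$, may be added freely.

### 4.2 Overt Programs

A program is *overt* if its guards contain no temporal operators and, whenever $\mathsf K_a$ occurs in the guard of an action $\varphi\supset B$, every $(s,s')\in B$ has $L(s)\cap O_a\ne L(s')\cap O_a$. Steps with propositional guards are unrestricted.

**Theorem 3.** *Every overt program over a hierarchical architecture is constructive. Its unique solution is therefore finite-state and computable.*

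*Example 1.* The monitor and the operator of the introduction both observe the two knowledge-guarded steps. So the program is overt for every finite plant with propositional guards. The same holds for any non-temporal hierarchical program in which each agent observes its own steps and tests only its own knowledge and that of better informed agents.

*Example 2.* Overt programs need not provide epistemic witnesses. Let $O_a=\{o\}$, and let $s_0,s_1,s_2$ be labelled $\emptyset,\{p\},\{o\}$, with $s_0$ initial. Take the actions $\mathrm{true}\supset\{(s_0,s_1)\}$ and $\mathsf K_a\neg p\supset\{(s_0,s_2)\}$. The second guard fails at depth 0, but its only counterexample lies at depth 1.

## 5 Limits of Implementation

We first show that, even for hierarchical programs, solvability cannot replace unique solvability, and that neither is decidable. We then drop the hierarchy.

### 5.1 (Un-)Solvability of Hierarchical Programs

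**Proposition 2.** *Consider plain programs over $O_a=\{\mathrm{tick},\mathrm{tok},\mathrm x\}$ and $O_b=\{\mathrm{tick}\}$.*

1. *Some such program is solvable but has no finite-state solution.*
2. *Solvability and unique solvability of such programs are undecidable.*

For the first claim, infinitely many histories that $b$ cannot tell apart run side by side, and in each round at least one of them must stop. They cannot agree on an order with finite memory. Every order works, however, so there are continuum many solutions, as Theorem 1 requires. For the second claim, numbers of histories serve as lossy counters. This idea is due to van der Meyden and Wilke [16], building on Mayr [11]. We adapt it to plain programs.

### 5.2 Incomparable Observations

One private bit for each of two agents is enough to defeat all three theorems. Each agent counts the changes of its own bit, and the environment relates the two counts linearly. The resulting programs are asynchronous.

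**Proposition 3.** *Fix any architecture that is not hierarchical. Among the plain programs over it,*

1. *some constructive program has a solution that is not finite-state;*
2. *constructiveness is undecidable;*
3. *some overt program has no solution.*

Together with Theorems 1–3, this characterises the hierarchical architectures.

**Theorem 4.** *For an architecture, the following are equivalent:*

1. *it is hierarchical;*
2. *every program over it with fewer than $2^{\aleph_0}$ solutions has only finite-state solutions;*
3. *the solution of every constructive program over it is finite-state;*
4. *constructiveness of programs over it is decidable;*
5. *every overt program over it is constructive.*

## 6 Conclusions and Future Work

Under hierarchical perfect recall, a finite knowledge-based program that determines its behaviour also determines a computable finite-state implementation. This holds for asynchronous agents and temporal guards, where solvability is undecidable. The must/can interpretation supplies a decidable sufficient condition for uniqueness, and overtness supplies a syntactic one.

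Our procedures apply automata constructions at every level of the hierarchy, and we have not determined the complexity of the problems they solve. Theorem 4 classifies architectures, not individual programs. It would be useful to extend Theorem 1 to programs whose hierarchy changes during execution, in the spirit of [3].

## A Finite-state Solutions

### Proof of Lemma 1

Fix an accepting run $\rho$ on $\lambda$ and let $t=(\lambda,\rho)$. The image of $\lambda$ is determined by the set of *pairs* $(\pi(u),\lambda(u))$. By (3), the pairs contributed by a piece of a tree depend on the node $x$ at which it is placed only through $\pi(x)$. For a proper prefix $x$ of $x'$, let $t[x,x']$ be the *context* obtained from the subtree at $x$ by replacing the subtree at $x'$ with a hole.

Call $u,u'$ *twins* if $\pi(u)=\pi(u')$, $\rho(u)=\rho(u')$, and $\lambda/u\neq\lambda/u'$. From twins we construct a tree $t'=(\lambda',\rho')$ as follows.

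- If $u$ and $u'$ are incomparable in the prefix order, exchange the subtrees at $u$ and $u'$.
- If $u$ is a prefix of $u'$, replace the subtree at $u'$ by $t/u$. With $D=t[u,u']$, this changes the subtree at $u$ from $D[t/u']$ to $D[D[t/u']]$.

In both cases $\rho'$ is a run on $\lambda'$. It is accepting, because every branch of $t'$ shares a tail with a branch of $t$. In the first case, the two subtrees together contribute the same pairs as before. In the second case, both copies of $D$ and the copy of $t/u'$ are placed at nodes with contraction $\pi(u)$, so the subtree at $u$ contributes the same pairs as before. Hence $\lambda'\in\mathcal C$. Also $\lambda'\ne\lambda$, since $\lambda'/u'=\lambda/u\neq\lambda/u'$.

(1) If the width exceeds $N$, there are twins by the pigeonhole principle. Then $\mathcal C\neq\{\lambda\}$.

(2) Suppose that the width is infinite. Call $x$ *wide* if

$$\sup_v\bigl|\{\lambda/u\mid u\text{ extends }x,\ \pi(u)=v\}\bigr|$$

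is infinite. The root is wide, and every wide node has a wide child because $\Sigma$ is finite. So there is an infinite branch $\beta$ of wide nodes. We construct nodes $x_0=\varepsilon,x_1,\dots$ on $\beta$ and, for each $k$, two contexts $C_k^0$ and $C_k^1$.

Given $x_k$, choose $2N+1$ extensions of $x_k$ with the same contraction and pairwise different $\lambda$-subtrees. Three of them carry the same state. Two of these three, $u$ and $u'$, lie both on $\beta$ or both off $\beta$. They are twins. Let $t'$ be the tree constructed from them, and let $y$ be a node with $\lambda(y)\ne\lambda'(y)$. Then $y$ extends $x_k$. Choose $x_{k+1}$ on $\beta$ longer than $u$, $u'$, and $y$, and put $C^0_k=t[x_k,x_{k+1}]$.

- If $u,u'$ lie off $\beta$, both are incomparable with $x_{k+1}$. Put $C_k^1=t'[x_k,x_{k+1}]$. The modification takes place inside this context and does not touch the path to the hole.
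- If $u,u'$ lie on $\beta$, say with $u$ a prefix of $u'$, then $C^0_k=D_1DD_2$ with $D=t[u,u']$ and $D_1$ possibly trivial. Put $C^1_k=D_1DDD_2$, which is a context of $t'$ rooted at $x_k$.

In both cases the following hold.

- (a) $C_k^0$ and $C_k^1$ have the same state at the root, require the same state at the hole, and have the same set of states on the path from root to hole.
- (b) When placed at a node with contraction $\pi(x_k)$, they contribute the same pairs, and their holes have contraction $\pi(x_{k+1})$.
- (c) Their $\Lambda$-labels differ at the position of $y$, which is shallower than both holes.

For $\alpha\in\{0,1\}^\omega$ form the infinite composition $t_\alpha=C_0^{\alpha_0}C_1^{\alpha_1}\cdots$. All holes have positive depth, so this is a complete labelled tree, and $t_{00\dots}=t$. By (a) its second component is a run. The branch through all holes sees the same states infinitely often as $\beta$ does in $t$. Every other branch shares a tail with a branch of $t$. So the run is accepting.

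By (b) and induction on $k$, the $k$-th context of $t_\alpha$ is placed at a node with contraction $\pi(x_k)$. Hence the first component of $t_\alpha$ has image $\pi\lambda$. If $\alpha$ and $\alpha'$ first differ at $k$, their $k$-th contexts are placed at the same node, and (c) shows that the two $\Lambda$-labellings differ. Thus $|\mathcal C|=2^{\aleph_0}$. ∎

### Proof of Lemma 2

Let $\lambda$ have width at most $N$. Define a $\Sigma$-graph $G_\lambda$ with vertices $(\pi(u),\lambda/u)$ for $u\in\Sigma^*$ and root $(\varepsilon,\lambda)$. The vertex $(v,\tau)$ has label $\tau(\varepsilon)$ and $c$-successor $(v\odot c,\tau/c)$. We say that it lies *over* $v$. The unfolding of $G_\lambda$ is $\lambda$. At most $N$ vertices lie over each $v$, and only the root lies over $\varepsilon$.

We number the vertices over $v$ by induction on $|v|$. The root has number 1. Let $v=v'd$ with $d\in\Delta$. A path from the root to a vertex over $v$ passes through a last vertex over $v'$ and then stays over $v$. After removing loops, this final part has length at most $N$. Fix a linear order on $\{1,\dots,N\}\times\Sigma^{\le N}$. The *address* of a vertex over $v$ is the least $(j,w)$ such that $w$ leads to it from the $j$-th vertex over $v'$. Distinct vertices over $v$ have distinct addresses, because the graph is deterministic. Number them by increasing address.

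Let $\Theta$ be the set of lists of at most $N$ *rows* from $\Lambda\times\{1,\dots,N\}^\Sigma$. The $j$-th row of $\theta_\lambda(v)$ holds the label of the $j$-th vertex over $v$ and the numbers of its successors. Let $e$ map a list to the set of labels in it. Then $e\circ\theta_\lambda=\pi\lambda$.

Conversely, any $\theta:\Delta^*\to\Theta$ describes a graph $G_\theta$. It has a vertex $(v,j)$ for each row $j$ of $\theta(v)$. If that row is $(\ell,(j_c)_{c})$, the vertex has label $\ell$ and $c$-successor $(v\odot c,j_c)$. Let $\chi$ state the following.

- (a) $\theta(\varepsilon)$ has one row, and all successors exist. So $G_\theta$ is a $\Sigma$-graph with root $(\varepsilon,1)$.
- (b) Every vertex is reachable from the root, and the vertices over each $v\neq\varepsilon$ are numbered by increasing address.
- (c) Distinct vertices over the same $v$ have different unfoldings.
- (d) The unfolding of $G_\theta$ satisfies $\psi$.

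These conditions are effectively expressible in MSO. A set of vertices is coded by $N$ subsets of $\Delta^*$, and the edges are definable. Reachability is MSO-definable, and addresses involve only paths of bounded length. This covers (a) and (b). For (c), consider the graph with edges $(v,i,j)\to(v\odot c,i_c,j_c)$, whose vertex sets are coded by $N^2$ subsets of $\Delta^*$. Condition (c) says that every triple with $i\ne j$ reaches a triple whose two rows have different labels. For (d), apply Fact 2 and interpret $G_\theta$ in $(\Delta^*,\theta)$.

If $\lambda\models\psi$ has width at most $N$, then $\theta_\lambda\models\chi$. Since $\lambda$ is the unfolding of $G_{\theta_\lambda}$, the map $\lambda\mapsto\theta_\lambda$ is injective.

Now let $\theta\models\chi$, and let $\lambda$ be the unfolding of $G_\theta$. A word $u$ leads to a vertex over $\pi(u)$. So $\lambda$ has width at most $N$, and it satisfies $\psi$ by (d). Send $(v,j)$ to the pair of $v$ and the unfolding from $(v,j)$. By reachability and (c), this is an isomorphism $G_\theta\to G_\lambda$. By (b) and induction on $|v|$, it preserves the numbering. Hence $\theta=\theta_\lambda$.

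Finally, suppose that an automaton computes $\theta_\lambda$. On input $u$, keep track of its state on $\pi(u)$, the last letter of $\pi(u)$ if there is one, and the current row number. This yields an automaton for $\lambda$. ∎

### Proof of Proposition 1

Let $\Psi=(\psi_0,\dots,\psi_n)$ with $n\ge1$, and let $N\geq1$. Apply Lemma 2 to $\psi_0$ and $\pi_0$ to obtain $\Theta$, $e$, and $\chi$. Put $e_0=e$, and let $e_{i+1}$ be the direct-image map of $e_i$. Images commute with relabelling, so induction on $i$ gives

$$e_i\circ\theta_\lambda^{[i]}=\lambda^{[i+1]}\qquad(0\le i<n).$$

Let $\Psi_N$ be the layered specification over $\Sigma_1,\dots,\Sigma_n$ that requires $\theta\models\chi$ and $e_i\circ\theta^{[i]}\models\psi_{i+1}$ for $0\le i<n$. It has one level fewer than $\Psi$ and is computable from $\Psi$ and $N$. The map $\lambda\mapsto\theta_\lambda$ is a bijection from the models of $\Psi$ of width at most $N$ onto the models of $\Psi_N$.

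Let $\mathcal A$ be a parity automaton for $\psi_0$. The sentences $\psi_1,\dots,\psi_n$ constrain a labelling only through its image. So, for any model $\lambda$ of $\Psi$, the set $\mathcal C$ of Lemma 1 consists of models of $\Psi$.

(1) We use induction on $n$. Let $\lambda$ be one of fewer than $2^{\aleph_0}$ models. If $n=0$, apply Lemma 1(2) to an automaton for $\psi_0$ and the contraction to a one-letter alphabet. This contraction has only two fibres, so $\lambda$ has finitely many subtrees.

If $n\ge1$, Lemma 1(2) shows that $\lambda$ has some finite width $N$. The specification $\Psi_N$ has fewer than $2^{\aleph_0}$ models, and $\theta_\lambda$ is one of them. By induction $\theta_\lambda$ is regular. By Lemma 2, so is $\lambda$.

(2) For $n=0$ use Fact 1. For $n\geq1$, let $N$ be the number of states of $\mathcal A$ and run the algorithm on $\Psi_N$. If it returns an automaton, convert that automaton by Lemma 2. Otherwise report that the number of models is not one. This report is correct: if $\Psi$ has exactly one model, that model has width at most $N$ by Lemma 1(1), and so $\Psi_N$ has exactly one model. ∎

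### Proof of Lemma 3

Let $\psi_0$ state the following about $\lambda:S^*\to\wp\Phi\cup\{\bot\}$ and $H=\{h\mid\lambda(h)\ne\bot\}$.

- $H$ is a behaviour.
- Condition (1) of Sect. 2.1 holds with $\varphi\in\lambda(h)$ in place of $H,h\models\varphi$.
- For $h\in H$ and every $\varphi\in\Phi$ not of the form $\mathsf K_i\varphi'$, membership of $\varphi$ in $\lambda(h)$ obeys the semantic clause for the outermost connective of $\varphi$. In that clause, immediate subformulæ are read from $\lambda$.

This is expressible in MSO, since the last letter of a node is definable and paths can be quantified as sets.

For $i\geq1$, flattening the nested set $\lambda^{[i]}(v)$ by $i-1$ unions gives $F=\{\lambda(u)\mid(\pi_{i-1}\circ\dots\circ\pi_0)(u)=v\}$. Let $\psi_i$ require, at every $v$, for all $\mathsf K_i\varphi\in\Phi$ and all $\ell\in F\setminus\{\bot\}$, that

$$\mathsf K_i\varphi\in\ell\iff\varphi\in\ell'\text{ for all }\ell'\in F\setminus\{\bot\}.$$

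This is a condition on the single label $\lambda^{[i]}(v)$.

For each solution $H$, the labelling $\lambda_H$ is a model. Conversely, for any model $\lambda$, induction on formulæ shows that $\varphi\in\lambda(h)$ is equivalent to $H,h\models\varphi$ for all $h\in H$. So $\lambda=\lambda_H$, and $H$ is a solution. ∎

## B Decided Constructive Fixed Points

### Proof of Theorem 2

*The equations.* We use the trees and contractions of Sect. 3.3. At level 0 there are two unknowns $U,W\subseteq S^*$. They represent $T_\mu$, the set of steps in $U$, and $T_\nu$, the set of steps not in $W$. At level $i\ge1$ there is an unknown $Z_\xi\subseteq\Sigma_i^*$ for each subformula $\xi=\mathsf K_i\varphi$ or $\xi=\mathsf M_i\varphi$ of the negation normal form of a guard or of a negated guard.

Define sets $[\![\varphi]\!]$ of histories by the clauses of constructive satisfaction, except that $[\![\xi]\!]=\mathrm{view}_i^{-1}(Z_\xi)$ for these $\xi$. Define $T'_\mu$ and $T'_\nu$ by (2), using $[\![\cdot]\!]$ for satisfaction. The equations are

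$$
\begin{aligned}
U&=T'_\mu, & Z_{\mathsf M_i\varphi}&=\mathrm{view}_i\bigl(R(T_\mu)\cap[\![\varphi]\!]\bigr),\\
W&=\{\text{steps}\}\setminus T'_\nu, & Z_{\mathsf K_i\varphi}&=\Sigma_i^*\setminus\mathrm{view}_i\bigl(R(T_\nu)\setminus[\![\varphi]\!]\bigr).
\end{aligned}
$$

All right-hand sides are monotone under inclusion. For fixed $U$ and $W$, recursion on formulæ shows that the equations for the $Z_\xi$ have exactly one solution. It is monotone in $U$ and $W$, and it makes $[\![\cdot]\!]$ agree with constructive satisfaction. So the solutions of the system correspond, in an order-preserving way, to the fixed points of $Y\mapsto\Gamma^Y$. The least solution yields $\mu\Gamma$.

*Elimination.* Write $X_i$ for the tuple of unknowns at level $i$, and consider a monotone system

$$X_i=F_i(X_j,\dots,X_n)\qquad(j\le i\le n).$$

For $Z\subseteq\Sigma_i^*$, let $Z{\downarrow}$ be its preimage in $\Sigma_j^*$. Call the system *definable at level $j$* if, for each component $F$ of each $F_i$, there is an MSO formula $\alpha$ such that, for all $v\in\Sigma_i^*$ and all arguments,

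$$v\in F(X_j,\dots,X_n)\iff\Sigma_j^*\models\alpha\bigl(\{v\}{\downarrow},X_j{\downarrow},\dots,X_n{\downarrow}\bigr).$$

Our system is definable at level 0. Indeed, $R(T_\mu)$, $R(T_\nu)$, and all $[\![\varphi]\!]$ are MSO-definable from the preimages of the unknowns. Furthermore, $v\in\mathrm{view}_i(Z)$ says that $\{v\}{\downarrow}$ meets $Z$.

Given a system definable at level $j$, let $G_j(X_{j+1},\dots,X_n)$ be the least $X_j$ with $F_j(X_j,\dots,X_n)\subseteq X_j$. The map $G_j$ is monotone. The relation $X_j=G_j(X_{j+1},\dots,X_n)$ is MSO-definable in $\Sigma_j^*$ from $X_j$ and the preimages of the other arguments.

If $j<n$, substitute $G_j$ for $X_j$ in the remaining equations. Each new right-hand side is defined by an MSO formula over $\Sigma_j^*$, all of whose parameters are $\pi_j$-preimages of subsets of $\Sigma_{j+1}^*$. Consider the $\Sigma_j$-graph with vertex set $\Sigma_{j+1}^*$, root $\varepsilon$, and edges $v\to v\odot c$, labelled by these subsets. Its unfolding is exactly $\Sigma_j^*$ with the preimages as predicates, and the graph is definable in $\Sigma_{j+1}^*$. By Fact 2, the reduced system is effectively definable at level $j+1$.

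The least solution of the reduced system, extended by $G_j$, is the least solution of the original system (Bekić's principle). For it is a solution, and any solution $(X_j,\dots,X_n)$ has $G_j(X_{j+1},\dots,X_n)\subseteq X_j$. By monotonicity, $(X_{j+1},\dots,X_n)$ is then a prefixed point of the reduced system.

*Back-substitution.* At level $n$, the least solution $X_n$ is MSO-definable without parameters. As the only model of an MSO sentence, it is effectively regular by Fact 1. Suppose that $X_{j+1},\dots,X_n$ are effectively regular. Their preimages in $\Sigma_j^*$ are regular, and hence MSO-definable. So $X_j=G_j(X_{j+1},\dots,X_n)$ is definable without parameters and is effectively regular too. At level 0 we obtain automata for $T_\mu$ and $T_\nu$, and thus for the bounds. Equality of regular languages is decidable. ∎

### Proof of Theorem 3

Let $Y=\mu\Gamma$. Give each history the rank

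$$\mathrm{rk}(h)=\bigl(|\mathrm{view}_n(h)|,\dots,|\mathrm{view}_1(h)|,|h|\bigr)\in\mathbb N^{n+1},$$

ordered lexicographically. We show by well-founded induction that every history in $H_\nu$ lies in $H_\mu$. This holds for initial states.

Let $hs\in H_\nu$. Then $h\in H_\nu$ and $\mathrm{rk}(h)<\mathrm{rk}(hs)$, so $h\in H_\mu$. Some action $\varphi\supset B$ has $(\mathrm{last}(h),s)\in B$ and $Y,h\not\models\mathrm{nnf}(\neg\varphi)$. It suffices to prove $Y,h\models\mathrm{nnf}(\varphi)$. This is clear if $\varphi$ is propositional.

Otherwise, let $j$ be the largest agent occurring in $\varphi$, and let $C$ be the $\sim_j$-class of $h$. Each $\sim_i$ with $i\le j$ refines $\sim_j$, and $\varphi$ has no temporal operators. So the evaluation of $\varphi$ and of its negation at $h$ consults only histories in $C$.

For $g\in C$ and $i\ge j$ we have $|\mathrm{view}_i(g)|=|\mathrm{view}_i(h)|\le|\mathrm{view}_i(hs)|$. For $i=j$ the inequality is strict, because the program is overt. Hence $\mathrm{rk}(g)<\mathrm{rk}(hs)$, and the induction hypothesis gives $H_\mu\cap C=H_\nu\cap C$. Both $\mathrm{nnf}(\varphi)$ and $\mathrm{nnf}(\neg\varphi)$ therefore take their classical values over this set. Since the latter fails at $h$, the former holds.

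The final claim of the theorem follows from Theorem 2. ∎

## C Limits of Implementation

In the following programs, a state consists of a *role* and the values of some observable bits. Each role is also a hidden proposition, true exactly in the states with that role. A step $r\to r'$ keeps the bits unless stated otherwise. An *unguarded* step has guard true.

### Proof of Proposition 2

The bits are tick and x. The proposition tok holds in designated *token* roles. The *round* of a history is the number of changes of tick in it. Thus the $\sim_b$-classes are the rounds.

*Choices and demands.* There are *main* roles, *option* roles, and a role err without outgoing steps. The only initial state has a main role. Each main role $r$ has its own finite non-empty set $C_r$ of options, which agree with $r$ on tok. For $c\in C_r$ there is a step $r\to c$ with guard

$$\mathsf K_a\bigwedge_{c'\in C_r\setminus\{c\}}\neg c'.$$

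A *demand* $\delta$ at a role $r$, where $\delta$ is local to $b$, is a step $r\to\mathrm{err}$ with guard $\neg\delta\land\mathsf K_b\neg\mathrm{err}$.

All other steps are unguarded and lead from options to main roles. Each of them changes $a$'s observation, and different ones from the same state produce different observations for $a$.

We claim that the solutions are exactly the behaviours that

- take exactly one option after each history ending in a main role;
- take all unguarded steps;
- never reach err; and
- satisfy each demand at all histories ending in its role.

A solution cannot reach err. A step to err stays in the same round and would therefore refute its own guard. So $\mathsf K_b\neg\mathrm{err}$ holds everywhere, and all demands hold.

Next, we use induction on the length of $a$'s view. Suppose that $h$ is the only reachable history with its view that ends in a main role $r$. This is true of the initial history. The $\sim_a$-class of $h$ consists of $h$ and its extensions by the set $D\subseteq C_r$ of options taken. The guard of $c$ holds exactly if $D\subseteq\{c\}$. The equation $D=\{c\in C_r\mid D\subseteq\{c\}\}$ holds precisely for singletons $D$. The unguarded steps from the chosen option produce different views, so uniqueness passes to views that are one letter longer. The same induction shows that every behaviour of the stated form is a solution. This proves the claim.

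(1) Take the initial main role fill, with the single option more. Take the token main role $0$, with options $\mathrm{live}_0$ and $\mathrm{die}_0$. The unguarded steps are

- $\mathrm{more}\to\mathrm{fill}$, toggling x;
- $\mathrm{more}\to0$;
- $\mathrm{live}_0\to0$, toggling tick.

At role $0$ demand $\mathsf M_b\mathrm{live}_0\land\mathsf M_b\mathrm{die}_0$.

Infinitely many tokens are created in round 0, and each continues along a single chain of histories until it dies. Letting the $k$-th token die in round $k$ gives a solution. In every solution, by induction on rounds, some token survives and some token dies in each round.

Suppose that a solution is accepted by a finite automaton. Take a history in which a token dies in a round larger than the number of states of that automaton. Pumping inside the token's lifetime gives a longer accepted history of the same token. This is impossible, because the token's chain has ended.

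(2) A *token machine* has finitely many control states, an initial state $q_0$, and counters $0,\dots,3$. Each control state $q$ has at least one instruction, either a *move* $(q,i\to j,q')$ or a *test* $(q,i=0,q')$.

In a *lossy step* from the counter vector $c$, one chooses $d\in\mathbb N^4$ with $d\le c$. A move requires $d_i\ge1$ and yields $c-d+\mathbf e_j$, where $\mathbf e_j$ is the $j$-th unit vector. A test requires $c_i=0$ and yields $c-d$. The sum of the counters never increases. A step is *exact* if it preserves the sum.

Let $\mathcal M$ be a deterministic two-counter machine, with counters 1 and 2 initially zero. Its halting problem is undecidable. Simulate an increment of $i$ by $0\to i$, a decrement by $i\to0$, and a zero branch by $i=0$. Follow each simulated instruction with $0\to3$. From the halting state, perform a *reset*: for $i=1,2,3$ in turn, loop on $i\to0$ and leave the loop by the test $i=0$. Then return to $q_0$.

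The machine $\mathcal M$ halts if, and only if, for some $m$ there is an infinite lossy run from $q_0$ with counters $(m,0,0,0)$. If $\mathcal M$ halts in $t$ steps, take $m=2t$ and repeat the exact simulation and reset forever. Conversely, an infinite run is eventually exact. From then on it cannot remain in the simulation, where counter 3 keeps growing, or in the reset, where counter 0 keeps growing. So it contains an exact reset followed by a complete exact simulation. The latter is a halting computation of $\mathcal M$ from zero counters.

We turn the token machine into a program with the following main roles.

| Main role | Options |
|---|---|
| fill (initial) | more, go |
| each control state $q$ | the instructions of $q$ |
| each token role $i\in\{0,\dots,3\}$ | $\mathrm{live}_i$, $\mathrm{die}_i$ |

The unguarded steps are

- $\mathrm{more}\to\mathrm{fill}$ and $\mathrm{go}\to q_0$, both toggling x;
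- $\mathrm{more}\to0$;
- $\mathrm{live}_i\to i$, toggling tick;
- from each instruction to its target control state, toggling tick;
- from each move $i\to j$ also to the token role $j$, toggling tick.

We demand $\mathsf M_b\mathrm{go}$ at fill, $\mathsf M_b\mathrm{die}_i$ at each move $i\to j$, and $\mathsf K_b\neg i$ at each test $i=0$.

In a solution, the first demand forces go to be chosen after finitely many, say $m$, choices of more. Each round then contains exactly one history ending in a control state, and one instruction is chosen there. Let $c_i$ and $d_i$ count the histories of the round that end in $i$ and in $\mathrm{die}_i$, respectively. The counts of the next round are those of a lossy step, and the remaining demands are exactly its side conditions. So a solution yields an infinite lossy run from $(m,0,0,0)$. Conversely, any such run is realised by letting $d_i$ tokens of role $i$ die in the corresponding round. Thus the program is solvable if, and only if, $\mathcal M$ halts.

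Finally, add a new initial main role with options quit and begin. The option quit has no outgoing step, and $\mathrm{begin}\to\mathrm{fill}$ toggles x. Choosing quit always gives a solution. It is the only solution if, and only if, $\mathcal M$ does not halt. ∎

### Proof of Proposition 3

Choose agents $a,b$ and propositions $p\in O_a\setminus O_b$ and $q\in O_b\setminus O_a$. All other observable propositions remain false, and $p$ and $q$ are initially false. Then $a$'s view amounts to the number $\#_p$ of changes of $p$, and $b$'s view to $\#_q$.

Let $X\subseteq\mathbb N^2$ be a finite union of sets $\{\mathbf u+k\mathbf v\mid k\in\mathbb N\}$. A *generator* for $X$ is a finite group of fresh roles with unguarded steps, entered from the initial state. Its exit role is reached with exactly the values $(\#_p,\#_q)\in X$. It is built from one path and one loop of toggling steps for each of the sets.

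Let $\mathcal M$ be a deterministic two-counter machine with control states $0,\dots,r$, where $0$ is initial and $r\geq1$ is halting. Following Minsky's prime-power coding, call every number $2^{c_1}3^{c_2}5^z7^t$ with $t\in\mathbb N$ a *code* of the configuration $(z,c_1,c_2)$. Put $D=6\cdot5^{r+1}$.

The residue $e\in\{1,\dots,D\}$ of a code modulo $D$ determines $z$ and which counters are zero. For a non-halting configuration, multiplication by a rational $\kappa_e$ therefore gives a code of its successor. Both $\kappa_ee$ and $\kappa_eD$ are integers. By including a power of 7, we ensure $\kappa_e\ge2$. Define $f(m)=\kappa_em$ for all $m\geq1$ with such a residue $e$, and leave $f$ undefined elsewhere. The graph of $f$ is a finite union of sets of the above form.

The orbit $\Omega=\{1,f(1),f(f(1)),\dots\}$ codes the computation of $\mathcal M$ from zero counters. It contains a multiple of $5^r$ exactly if $\mathcal M$ halts. Otherwise it is infinite with unbounded gaps, and hence not ultimately periodic.

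(1) Take terminal roles $\alpha$ and $\beta$, and the following generators with a step from each exit.

| Generated set | Guard | Target |
|---|---|---|
| $\{(1,0)\}$ | true | $\alpha$ |
| $\{(f(m),m)\mid f(m)\text{ defined}\}$ | $\mathsf M_b\beta$ | $\alpha$ |
| $\{(m,m)\mid m\in\mathbb N\}$ | $\mathsf M_a\alpha$ | $\beta$ |

Let $H$ be either bound of $\mu\Gamma$, or any solution. Let $I$ be the set of values $\#_p$ of histories in $H$ ending in $\alpha$. Let $J$ be the set of values $\#_q$ of those ending in $\beta$. By (2), or by (1) in the case of a solution,

$$J=I,\qquad I=\{1\}\cup f(J).$$

Since $f(m)>m$, induction on the natural numbers gives $I=J=\Omega$. So the same exit steps are taken in both bounds, and the program is constructive.

If its solution were regular, then $I$ would be the image of a regular language under a finite-state transduction into a one-letter alphabet, and thus ultimately periodic. Choosing a non-halting $\mathcal M$ proves the claim.

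(2) Add a generator for $\{(5^rk,0)\mid k\in\mathbb N\}$. From its exit add a step to a terminal role err, with guard $\mathsf M_a\alpha\land\mathsf K_a\neg\mathrm{err}$. The equations for $I$ and $J$ are unchanged.

If $\mathcal M$ does not halt, then $\mathsf K_a\neg\alpha$ holds constructively at every such exit. The new steps belong to neither bound, and the program is constructive.

If $\mathcal M$ halts, choose a multiple $m$ of $5^r$ in $\Omega$. In a solution, err would be reached with $\#_p=m$ exactly if it is not so reached. Hence there is no solution, and the program is not constructive.

(3) Take states $s_0,s_p,s_q$ labelled $\emptyset,\{p\},\{q\}$, with $s_0$ initial, and the actions

$$\mathsf K_a\neg q\supset\{(s_0,s_p)\},\qquad\mathsf M_b\,p\supset\{(s_0,s_q)\}.$$

This program is overt, and $s_0\sim_a s_0s_q$ and $s_0\sim_b s_0s_p$. In a solution $H$, the first action gives $s_0s_p\in H\iff s_0s_q\notin H$. The second gives $s_0s_q\in H\iff s_0s_p\in H$. These contradict each other. ∎
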